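# A VITALI-TYPE CONVERGENCE THEOREM FOR GENERALIZED PROJECTIONS AND MAXIMAL MONOTONE OPERATORS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We consider generalized projections onto a sequence of closed convex sets in a smooth, reflexive, and strictly convex Banach space. We estimate their deviation from a given projection by the defect of Mosco convergence. Conversely, we estimate this defect by their behavior at infinity along a set of test points. If the test points satisfy a square-root density condition, which allows arbitrarily large gaps, then strong convergence at these points forces Mosco convergence. The projections then converge weakly everywhere, and strongly under the Kadec-Klee property. The square-root order and the constant in the converse estimate are optimal in every infinite-dimensional space of this class. We also obtain a convergence theorem for resolvents of maximal monotone operators.

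## 1. Introduction

Every nonempty closed convex subset $C$ of a Hilbert space has a metric projection $P_C$. By a classical theorem, a sequence $\{C_n\}$ of such sets converges to such a set $C_0$ in the sense of Mosco [9] if and only if $P_{C_n}x\to P_{C_0}x$ for every $x$; see [2]. Since metric projections are nonexpansive, it is enough to check this on a dense set.

Tsukada [14] studied the corresponding problem for metric projections in Banach spaces. For the generalized projection $\Pi_C$ of Alber [1] on a smooth, reflexive, and strictly convex space $E$, it was treated by Ibaraki, Kimura, and Takahashi [7]. They proved that Mosco convergence to a nonempty set $C_0$ gives weak convergence of $\Pi_{C_n}x$ to $\Pi_{C_0}x$, and strong convergence if $E$ has the Kadec-Klee property. Their converse assumes a Fréchet differentiable norm, a given limit $C_0$, and strong convergence at every point of a closed convex set containing all the $C_n$. The direct theorem was later carried over to Bregman projections by Resmerita [10], and related stability theorems for proximal mappings and resolvents appear in [3, 4, 8].

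Our purpose is to show that convergence everywhere already follows from convergence, or even approximate convergence, on a very sparse set. With $J$ the duality mapping of $E$, we measure the gaps of a nonempty set $D\subset E$ by

$$\Delta(D)=\sup_{\|u^*\|=1}\ \liminf_{t\to\infty}\frac{d(tu^*,J(D))}{\sqrt t}.\tag{1.1}$$

For instance, let $R_k\to\infty$ be any sequence, and choose a maximal $R_k^{1/3}$-separated subset of the sphere of radius $R_k$ in $E^*$. If $J(D)$ is the union of these subsets, then $\Delta(D)=0$.

In Section 2 we define a defect $\rho\in[0,\infty]$, which vanishes exactly when $\{C_n\}$ is Mosco convergent to $C_0$. In Section 3 we bound the deviation of $\Pi_{C_n}x$ from $\Pi_{C_0}x$ in terms of $\rho$. The case $\rho=0$ gives the weak and strong convergence theorems of [7]. In Section 4 we prove the opposite estimate

$$\rho\le\frac{\Delta(D)^2}{4}+\limsup_{x\in D,\ \|x\|\to\infty}\ \limsup_{n\to\infty}\|\Pi_{C_n}x-\Pi_{C_0}x\|\tag{1.2}$$

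for $\Delta(D)<\infty$, together with a version in which no limit set is given. This yields our main result, Theorem 4.3. *If $\Delta(D)=0$ and the oscillation of $\{\Pi_{C_n}x\}$ tends to zero as $x$ goes to infinity in $D$, then $\{C_n\}$ is Mosco convergent. Hence the projections converge weakly on all of $E$, and strongly under the Kadec-Klee property.* Fréchet differentiability is not assumed. As with Vitali's theorem on holomorphic functions, convergence spreads from a small set to the whole space. We know of no earlier result of this kind for sparse test points, even in a Hilbert space.

Section 5 deals with optimality. In every infinite-dimensional $E$, equality occurs in (1.2) for each positive value of $\Delta(D)$, and no sequence tending to infinity can serve as the set of test points. In finite dimensions we determine all admissible sets of test points. We do the same for uniformly bounded $\{C_n\}$ when $E$ and $E^*$ have Fréchet differentiable norms. For general sequences in infinite dimensions, we do not obtain such a complete description. Section 6 extends the resolvent theorems of [7].

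## 2. Preliminaries

Throughout the paper, $E\ne\{0\}$ is a real, smooth, reflexive, and strictly convex Banach space, and $\mathcal C$ is the family of its nonempty closed convex subsets. We use the following standard facts; see [13]. The duality mapping $J:E\to E^*$ is a homogeneous, norm-preserving, norm-to-weak continuous bijection, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. It is norm-to-norm continuous exactly when the norm of $E$ is Fréchet differentiable. The space $E$ has the *Kadec-Klee property* if $y_n\rightharpoonup y$ and $\|y_n\|\to\|y\|$ imply $y_n\to y$. In our setting this is equivalent to Fréchet differentiability of the norm of $E^*$.

Put $V(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2$. Then

$$(\|x\|-\|y\|)^2\le V(x,y)\le(\|x\|+\|y\|)^2,\qquad V(x,y)\le2\langle Jx-Jy,x-y\rangle,\tag{2.1}$$

the last inequality because its right side equals $V(x,y)+V(y,x)$. For $C\in\mathcal C$, the *generalized projection* $\Pi_Cx$ is the unique minimizer of $V(x,\cdot)$ on $C$.

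**Proposition 2.1** (see [1]). *A point $p\in C$ equals $\Pi_Cx$ if and only if*

$$\langle Jx-Jp,\,y-p\rangle\le0\quad\forall y\in C.\tag{2.2}$$

In particular, if $C'\in\mathcal C$ and $\Pi_Cx\in C'\subset C$, then $\Pi_{C'}x=\Pi_Cx$. The next lemma is also well known.

**Lemma 2.2.** *If $V(p,y_n)\to0$, then $y_n\rightharpoonup p$. If $E$ has the Kadec-Klee property, then $y_n\to p$.*

*Proof.* By (2.1), $\|y_n\|\to\|p\|$. A weak cluster point $z$ satisfies $V(p,z)=0$ by weak lower semicontinuity. Thus $\langle Jp,z\rangle=\|p\|^2=\|z\|^2$, and strict convexity gives $z=p$. Both assertions follow. □

For $\{C_n\}\subset\mathcal C$, let $\text{s-Li}_nC_n$ be the closed convex set of all $y$ with $d(y,C_n)\to0$. Let $\text{w-Ls}_nC_n$ be the set of weak limits of sequences $z_i\in C_{n_i}$ with $n_1<n_2<\cdots$. The sequence is *Mosco convergent* if these two sets coincide, and their common value is then written $\text{M-lim}_nC_n$. For $C_0\in\mathcal C$, we define the *defect*

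$$\rho=\max\Big\{\sup_{y\in C_0}\limsup_{n\to\infty}d(y,C_n),\ \sup_{z\in\text{w-Ls}_nC_n}d(z,C_0)\Big\},\tag{2.3}$$

where $\sup\emptyset=0$. Thus $\rho=0$ if and only if $C_0=\text{M-lim}_nC_n$. For a constant sequence, $\rho$ is the Hausdorff distance. We also put

$$\operatorname{osc}(x)=\limsup_{m,n\to\infty}\|\Pi_{C_m}x-\Pi_{C_n}x\|.\tag{2.4}$$

A nonempty set $D\subset E$ is called a *test set* if every $\{C_n\}\subset\mathcal C$ whose generalized projections converge strongly at each point of $D$ is Mosco convergent. If $C\ne C'$ and $\Pi_C=\Pi_{C'}$ on $D$, then the sequence $C,C',C,C',\dots$ shows that $D$ is not a test set. We write $\limsup_D$ for the upper limit as $\|x\|\to\infty$ with $x\in D$.

## 3. An estimate for a sequence of generalized projections

We begin with a quantitative form of Theorems 3.1 and 4.1 of [7]. The proof adapts the usual monotonicity argument for estimates in the Hausdorff distance; compare [1].

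**Theorem 3.1.** *Let $C_0,C_1,C_2,\ldots\in\mathcal C$ and suppose that $\rho<\infty$. For $x\in E$ and $p=\Pi_{C_0}x$,*

$$\limsup_{n\to\infty}V(p,\Pi_{C_n}x)\le4\rho\,(3\|x\|+\|p\|+\rho).\tag{3.1}$$

*Proof.* Write $p_n=\Pi_{C_n}x$ and $K=3\|x\|+\|p\|+\rho$. Choose $y_n\in C_n$ with $\limsup_n\|y_n-p\|\le\rho$. From $V(x,p_n)\le V(x,y_n)$ and (2.1), we get $\|p_n\|\le2\|x\|+\|y_n\|$. Hence $\{p_n\}$ is bounded and $\limsup_n\|Jx-Jp_n\|\le K$. By (2.1) and (2.2),

$$\begin{aligned}\tfrac12V(p,p_n)&\le\langle Jx-Jp,p_n-p\rangle+\langle Jx-Jp_n,p-p_n\rangle\\&\le\langle Jx-Jp,p_n-p\rangle+\langle Jx-Jp_n,p-y_n\rangle.\end{aligned}\tag{3.2}$$

The last term has upper limit at most $K\rho$. If $z$ is a weak cluster point of $\{p_n\}$, then $d(z,C_0)\le\rho$. For each $c\in C_0$, (2.2) gives $\langle Jx-Jp,z-p\rangle\le K\|z-c\|$. Therefore the first term also has upper limit at most $K\rho$. □

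Together with Lemma 2.2, this gives the following.

**Corollary 3.2.** *Let $C_0\in\mathcal C$ and $x\in E$. If $\rho=0$, then $\Pi_{C_n}x\rightharpoonup\Pi_{C_0}x$. If $E$ has the Kadec-Klee property, then for each $\varepsilon>0$ there is $\delta>0$ such that every sequence $\{C_n\}\subset\mathcal C$ with $\rho\le\delta$ satisfies $\limsup_n\|\Pi_{C_n}x-\Pi_{C_0}x\|\le\varepsilon$.*

## 4. Convergence of generalized projections from a sparse set

The results of this section rest on a maximum principle at infinity. The functionals $z_i^*$ in its statement are needed only in Section 6.

**Lemma 4.1.** *Let $\Delta(D)<\infty$, let $z_i\rightharpoonup z$ in $E$, and let $\{z_i^*\}\subset E^*$ be bounded. Suppose that mappings $T_i:D\to E$ satisfy*

$$\langle Jx-JT_ix-z_i^*,\,z_i-T_ix\rangle\le0\quad\forall x\in D,\ i\in\mathbb N.\tag{4.1}$$

*Then, for every convex $1$-Lipschitz function $\varphi:E\to\mathbb R$,*

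$$\varphi(z)\le\frac{\Delta(D)^2}{4}+\limsup_D\ \liminf_{i\to\infty}\varphi(T_ix).\tag{4.2}$$

*Proof.* Let $M$ bound all $\|z_i\|$ and $\|z_i^*\|$. Take a subgradient of $\varphi$ at $z$ and write it as $\theta u^*$, where $0\le\theta\le1$ and $\|u^*\|=1$. By (1.1), there are $t_k\to\infty$ and $x_k\in D$ such that $r_k=\|Jx_k-t_ku^*\|$ satisfies $\limsup_kr_k/\sqrt{t_k}\le\Delta(D)$. In particular, $\|x_k\|\to\infty$.

Fix $i$ and $k$, and put $p=T_ix_k$ and $s=\|p\|$. By (4.1),

$$\begin{aligned}t_k\langle u^*,z_i-p\rangle&\le\langle Jp+z_i^*,z_i-p\rangle+r_k(M+s)\\&\le-s^2+(r_k+2M)s+M(r_k+M)\\&\le\tfrac14(r_k+2M)^2+M(r_k+M).\end{aligned}\tag{4.3}$$

Denote the last expression by $t_k\varepsilon_k$. Then $\varepsilon_k\ge0$ does not depend on $i$, and $\limsup_k\varepsilon_k\le\Delta(D)^2/4$. The subgradient inequality gives

$$\varphi(z)\le\varphi(p)+\theta\langle u^*,z-p\rangle\le\varphi(T_ix_k)+\varepsilon_k+\theta\langle u^*,z-z_i\rangle.\tag{4.4}$$

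Taking the lower limit in $i$ and then the upper limit in $k$, we obtain (4.2). □

**Theorem 4.2.** *Let $\Delta(D)<\infty$ and $\{C_n\}\subset\mathcal C$. For every $C_0\in\mathcal C$,*

$$\rho\le\frac{\Delta(D)^2}{4}+\limsup_D\ \limsup_{n\to\infty}\|\Pi_{C_n}x-\Pi_{C_0}x\|.\tag{4.5}$$

*Moreover, for every $z\in\text{w-Ls}_nC_n$,*

$$\limsup_{n\to\infty}d(z,C_n)\le\frac{\Delta(D)^2}{4}+\limsup_D\operatorname{osc}(x).\tag{4.6}$$

*Proof.* In proving either inequality, we may suppose that its right side is finite. Then $\{\Pi_{C_n}x\}$ is bounded for some $x$. Consequently, $\psi(y)=\limsup_nd(y,C_n)$ is finite, convex, and $1$-Lipschitz on $E$.

Let $z_i\in C_{n_i}$ converge weakly to $z$. By (2.2), condition (4.1) holds with $T_i=\Pi_{C_{n_i}}$ and $z_i^*=0$. Lemma 4.1 with $\varphi=d(\cdot,C_0)$ bounds $d(z,C_0)$ by the right side of (4.5). Lemma 4.1 with $\varphi=\psi$ gives (4.6), because

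$$\limsup_{m\to\infty}\psi(\Pi_{C_m}x)\le\limsup_{m\to\infty}\limsup_{n\to\infty}\|\Pi_{C_m}x-\Pi_{C_n}x\|\le\operatorname{osc}(x).\tag{4.7}$$

Finally, let $y\in C_0$. Apply the lemma with $z_i=y$, $z_i^*=0$, $T_i=\Pi_{C_0}$, and $\varphi=\psi$. Since $\psi(\Pi_{C_0}x)\le\limsup_n\|\Pi_{C_n}x-\Pi_{C_0}x\|$, the number $\psi(y)$ is also bounded by the right side of (4.5). □

We can now prove the main theorem.

**Theorem 4.3.** *Let $E$ be a smooth, reflexive, and strictly convex Banach space, let $D\subset E$ satisfy $\Delta(D)=0$, and let $\{C_n\}\subset\mathcal C$. Consider the following conditions:*

1. *there is $C_0\in\mathcal C$ such that $\Pi_{C_n}x\to\Pi_{C_0}x$ strongly for every $x\in E$;*
2. *$\{\Pi_{C_n}x\}$ converges strongly for every $x\in D$;*
3. *$\operatorname{osc}(x)\to0$ as $\|x\|\to\infty$ with $x\in D$;*
4. *$\{C_n\}$ is Mosco convergent to a nonempty set.*

*Then $(1)\Rightarrow(2)\Rightarrow(3)\Rightarrow(4)$, so $D$ is a test set. Each condition implies that $\Pi_{C_n}x\rightharpoonup\Pi_{C_0}x$ for every $x\in E$, where $C_0=\text{M-lim}_nC_n$. If $E$ has the Kadec-Klee property, the four conditions are equivalent.*

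*Proof.* The first two implications are immediate. Assume (3). Then $\{\Pi_{C_n}x\}$ is bounded for some $x$, so $\text{w-Ls}_nC_n\ne\emptyset$ by reflexivity. By (4.6), $\text{w-Ls}_nC_n\subset\text{s-Li}_nC_n$, and (4) follows. The remaining assertions follow from Corollary 3.2. □

By (4.5), the set $C_0$ in (1) is the Mosco limit. Weak convergence would not suffice in (2), as the singletons formed by an orthonormal sequence show.

In particular, Fréchet differentiability can be deleted from [7, Theorem 4.2] when the ambient set is $E$. This depends on the presence of distant test points: the next result shows that it cannot be deleted when the ambient set is a large ball.

**Proposition 4.4.** *Suppose that the norm of $E$ is not Fréchet differentiable, and let $B$ be the closed ball with center $0$ and radius $R\ge5$. There are $C_0,C_1,\ldots\in\mathcal C$ contained in $B$ such that $\Pi_{C_n}x\to\Pi_{C_0}x$ for all $x\in B$, but $\{C_n\}$ is not Mosco convergent to $C_0$.*

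*Proof.* There are a unit vector $p$, points $p_n\to p$ with $\|p_n\|\le2$, unit vectors $a_n$, and $\varepsilon>0$ such that $\langle Jp_n-Jp,a_n\rangle\ge\varepsilon$. We may assume that $a_n\rightharpoonup a$. Put $b_n=a_n-a$. Since $Jp_n\rightharpoonup Jp$ and $b_n\rightharpoonup0$, we have $\liminf_n\langle Jp_n,b_n\rangle\ge\varepsilon$.

Choose $v$ with $0<\|v\|<\min\{1,\varepsilon/(R+2)\}$. Let $C_0=\{p\}$ and $C_n=[p_n,\,p_n+b_n+v]\subset B$. For $x\in B$,

$$\limsup_{n\to\infty}\langle Jx-Jp_n,b_n+v\rangle\le(R+2)\|v\|-\varepsilon<0.\tag{4.8}$$

Thus $\Pi_{C_n}x=p_n$ for large $n$. However, $p+v\in\text{w-Ls}_nC_n$. □

## 5. Optimality of the condition on the test points

We first show that the constant $1/4$ is exact, and that $\Delta(D)=0$ cannot be relaxed to $\Delta(D)\le\varepsilon$ for any $\varepsilon>0$. We use a theorem of Day [6]: every infinite-dimensional Banach space has a biorthogonal system $(e_j,e_j^*)_{j\ge0}$ with $\|e_j\|=\|e_j^*\|=1$ such that $\{e_j\}$ is a Schauder basis of its closed linear span.

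**Theorem 5.1.** *Let $\dim E=\infty$ and $\delta>0$. There are $D\subset E$ with $\Delta(D)=2\sqrt\delta$ and $C,C'\in\mathcal C$ at Hausdorff distance $\delta$ such that $\Pi_C=\Pi_{C'}$ on $D$.*

*Proof.* Let $C$ be the closed convex cone generated by the vectors $-\delta e_0\pm je_j$, $j\ge1$. The functional $h=-e_0^*/\delta$ equals $1$ at each generator, and $|\langle e_j^*,y\rangle|\le jh(y)$ for $y\in C$ and $j\ge1$. Since $\{e_j\}$ is a basic sequence, $h>0$ on $C\setminus\{0\}$. Put

$$C'=\{y\in C:h(y)\ge1\},\qquad D=\{x\in E:\Pi_Cx\in C'\}.\tag{5.1}$$

Then $\Pi_C=\Pi_{C'}$ on $D$. Since $C-\delta e_0\subset C'$ and $d(0,C')\ge\delta$, the Hausdorff distance is $\delta$. By (4.5), it remains only to prove $\Delta(D)\le2\sqrt\delta$.

As $C$ is a cone, $\Pi_C$ is positively homogeneous, and (2.2) shows that $p=\Pi_Cx$ satisfies

$$\langle Jx,p\rangle=\|p\|^2,\qquad\langle Jx,y\rangle\le\langle Jp,y\rangle\quad\forall y\in C.\tag{5.2}$$

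Let $u^*=Ju$ be a unit vector. If $\Pi_Cu\ne0$, then $tu\in D$ for all large $t$, and the lower limit in (1.1) is zero.

Suppose that $\Pi_Cu=0$, so that $u^*\le0$ on $C$. For $j\ge1$, choose a sign $\sigma$ with $\sigma\langle u^*,e_j\rangle\ge0$, and set

$$g=-\delta e_0+\sigma je_j,\quad t_j=\frac{j^2}{\delta},\quad r_j=j+\frac{(j+\delta)^2}{j},\quad x=J^{-1}(t_ju^*+\sigma r_je_j^*).\tag{5.3}$$

Then $a=\langle Jx,g\rangle\ge-\delta t_j+jr_j=(j+\delta)^2\ge\|g\|^2$. At every other generator, $Jx$ is nonpositive. Hence $Jx\le ah$ on $C$. For $p=\Pi_Cx$, (5.2) gives

$$a^2\le\|p\|^2\|g\|^2\le a\,\langle Jx,p\rangle\le a^2h(p).\tag{5.4}$$

Therefore $x\in D$ and $d(t_ju^*,J(D))\le r_j$. Since $r_j/\sqrt{t_j}\to2\sqrt\delta$, the proof is complete. □

Next we show that the test points cannot be too few.

**Theorem 5.2.** *Let $\dim E=\infty$, and let $D\ne\emptyset$ be such that the bounded subsets of $J(D)$ are relatively compact. Then there are distinct $C,C'\in\mathcal C$ with $\Pi_C=\Pi_{C'}$ on $D$. In particular, no sequence tending to infinity in norm is a test set.*

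*Proof.* The unit ball of $E^*$ is not compact, so there is $y\in E$ with $Jy\notin\overline{J(D)}$. Put $F=\overline{J(D)}-Jy$. For $m\ge1$, define

$$F_m=\{w^*\in F:\|w^*\|\le1000^m\},\qquad Z_m=\{w^*/\|w^*\|:w^*\in F_m\}.\tag{5.5}$$

These sets are compact. By Mazur's theorem, so are

$$S=\overline{\operatorname{co}}\Big(\{0\}\cup\bigcup_m10^{-m}Z_m\Big),\qquad K_m=\{\lambda\zeta-s:0\le\lambda\le4,\ \zeta\in Z_m,\ s\in S\}.\tag{5.6}$$

We find $u^*$ with $\|u^*\|\le1$ and $d(u^*,K_m)\ge10^{-m}$ for all $m$, by a familiar nested-ball argument (compare [5]). Start with the unit ball of $E^*$, and suppose that a closed ball of radius $R=10^{-(m-1)}$ has been chosen. By Riesz's lemma, the concentric ball of radius $R/2$ contains an infinite $R/2$-separated set. As $K_m$ is compact, one of these points has distance greater than $R/5$ from $K_m$. Take the ball of radius $R/10$ about that point as the next ball. The common point $u^*$ of these balls has the required property.

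Let $N=\{\lambda(u^*+s):\lambda\ge0,\ s\in S\}$, and let $\Gamma\subset E$ be the polar of this convex cone. For $\zeta\in Z_m$ and $s\in S$, the norm $\|\zeta-\lambda(u^*+s)\|$ is at least $1/2$ if $\lambda\le1/4$, and at least $\lambda\,d(u^*,K_m)$ otherwise. Thus $d(\zeta,N)\ge10^{-m}/4$. By the Hahn-Banach theorem,

$$\max\{\langle w^*,k\rangle:k\in\Gamma,\ \|k\|\le1\}\ge\tfrac14\,10^{-m}\|w^*\|\quad\forall w^*\in F_m.\tag{5.7}$$

Define the lower semicontinuous function

$$G(w^*)=\sup_{k\in\Gamma}\big(\langle w^*,k\rangle-\tfrac12V(y,y+k)\big).\tag{5.8}$$

Smoothness gives $V(y,y+\tau k)=o(\tau)$ as $\tau\downarrow0$, so $G>0$ on $F$ by (5.7). We also have $V(y,y+k)\le4\|y\|\|k\|+\|k\|^2$. Choose $m_0\ge1$ so that $100^m/4000\ge4\|y\|$ for $m>m_0$. If $m>m_0$ and $w^*\in F_m\setminus F_{m-1}$, then $b=10^{-m}\|w^*\|/4\ge4\|y\|$, and

$$G(w^*)\ge\sup_{\tau\ge0}\big(\tau b-2\tau\|y\|-\tfrac12\tau^2\big)\ge\frac{b^2}{8}=\frac{100^{-m}\|w^*\|^2}{128}.\tag{5.9}$$

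Now put $C=y+\Gamma$. Let $x\in D$, $w^*=Jx-Jy$, and $k_x=\Pi_Cx-y$. The identity

$$V(x,y+k)=V(x,y)+V(y,y+k)-2\langle w^*,k\rangle$$

shows that the supremum in (5.8) is attained at $k_x$. Hence $\langle w^*,k_x\rangle\ge G(w^*)$. If $w^*\in F_m$, then $u^*+10^{-m}w^*/\|w^*\|\in N$, and therefore

$$-\langle u^*,k_x\rangle\ge10^{-m}G(w^*)/\|w^*\|.\tag{5.10}$$

For $w^*\in F_m\setminus F_{m-1}$ with $m>m_0$, the right side is at least $1/128000$ by (5.9). On the compact set $F_{m_0}$, with $m=m_0$, it is bounded below by a positive constant. So there is $\delta>0$ such that $C'=\{p\in C:\langle u^*,p-y\rangle\le-\delta\}$ contains $\Pi_C(D)$. Then $\Pi_C=\Pi_{C'}$ on $D$, whereas $y\in C\setminus C'$. □

The situation is different for bounded sets and in finite dimensions. Call a unit vector $v$ an *asymptotic direction* of $D$ if there are $x_k\in D$ with $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to v$.

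**Theorem 5.3.** *Suppose that $E$ and $E^*$ have Fréchet differentiable norms, which is automatic if $\dim E<\infty$. For a nonempty set $D\subset E$, the following are equivalent:*

1. *every unit vector is an asymptotic direction of $D$;*
2. *every $\{C_n\}\subset\mathcal C$ with bounded union whose generalized projections converge strongly on $D$ is Mosco convergent.*

*If $\dim E<\infty$, these conditions hold if and only if $D$ is a test set.*

*Proof.* Suppose that a unit vector $v$ is not an asymptotic direction. By Lemma 2.2, there are $T>0$ and $\kappa\in(0,1)$ such that $\langle Jv,x\rangle\le(1-\kappa)\|x\|$ whenever $x\in D$ and $\|x\|>T$. Let $C$ be the closed ball about $0$ of radius $R=T/(1-\kappa)$. By (2.1), $\Pi_Cx=Rx/\|x\|$ for $x\notin C$. Hence $\Pi_C(D)$ lies in $C'=\{y\in C:\langle Jv,y\rangle\le T\}$, which omits $Rv$. Alternating $C$ and $C'$, we see that (2) fails and that $D$ is not a test set.

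Conversely, assume (1). Suppose that $p(x)=\lim_n\Pi_{C_n}x$ exists for $x\in D$, and that either $\bigcup_nC_n$ is bounded or $\dim E<\infty$. The set $L=\text{s-Li}_nC_n$ contains every $p(x)$. Since $J$ is continuous, (2.2) yields

$$\langle Jx-Jp(x),\,z-p(x)\rangle\le0\quad\forall x\in D,\ z\in\text{w-Ls}_nC_n.\tag{5.11}$$

Suppose that some $z\in\text{w-Ls}_nC_n$ is outside $L$. Let $\sigma_L$ be the support function of $L$, and take a unit vector $u^*$ with $\sigma_L(u^*)<\langle u^*,z\rangle$. We may assume that the restriction of $\sigma_L$ to its effective domain is continuous at $u^*$. This is clear if $L$ is bounded. In finite dimensions, move $u^*$ slightly toward a relative interior point of that domain, normalize, and use [11, Theorems 6.1 and 10.1].

By (1) and continuity of $J$, there are $x_k\in D$ with $t_k=\|x_k\|\to\infty$ and $r_k=\|Jx_k-t_ku^*\|=o(t_k)$. Put $p_k=p(x_k)$ and fix $l\in L$. Applying (5.11) to $l$ gives

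$$\|p_k\|^2\le t_k\big(\sigma_L(u^*)-\langle u^*,l\rangle\big)+r_k(\|p_k\|+\|l\|)+\|p_k\|\|l\|.\tag{5.12}$$

Hence $\|p_k\|=o(t_k)$, and $n_k^*=(Jx_k-Jp_k)/t_k\to u^*$. By (5.11) again,

$$\sigma_L(n_k^*)=\langle n_k^*,p_k\rangle\ge\langle n_k^*,z\rangle.$$

In the limit we obtain $\sigma_L(u^*)\ge\langle u^*,z\rangle$, a contradiction. Thus $\{C_n\}$ is Mosco convergent. □

In a Hilbert space, we can determine exactly how fast the gaps may grow. Given $\omega:(0,\infty)\to(0,\infty)$, call $D$ *$\omega$-dense* if $d(x,D)\le\omega(\|x\|)$ for all $x$ of sufficiently large norm.

**Corollary 5.4.** *Let $H$ be a Hilbert space of dimension at least two. Every $\omega$-dense subset of $H$ is a test set if and only if*

$$\liminf_{t\to\infty}\frac{\omega(t)}{t}=0\quad(\dim H<\infty),\qquad\liminf_{t\to\infty}\frac{\omega(t)}{\sqrt t}=0\quad(\dim H=\infty).\tag{5.13}$$

*Proof.* Sufficiency follows from Theorems 5.3 and 4.3. If the condition fails in finite dimensions, the complement of a sufficiently narrow open circular cone is $\omega$-dense. It is not a test set, by Theorem 5.3.

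If the condition fails in infinite dimensions, choose $\delta>0$ with $\omega(t)\ge2\sqrt{\delta t}$ for large $t$. Let $\{e_i\}_{i\ge0}$ be orthonormal, and let $\{L_i\}_{i\ge1}$ be a dense sequence in $(0,\infty)$. Put

$$K=\{y:\langle y,e_0\rangle\le0,\ |\langle y,e_i\rangle|\le L_i\ \ \forall i\ge1\},\qquad C=\overline{\operatorname{co}}(K\cup\{\delta e_0\}).\tag{5.14}$$

With $\xi_i=\langle x,e_i\rangle$, we have

$$\langle x-P_Kx,\,\delta e_0-P_Kx\rangle=\delta(\xi_0)_+-\sum_{i\ge1}L_i(|\xi_i|-L_i)_+.\tag{5.15}$$

Let $D$ be the set where this expression is nonpositive. Then $P_C=P_K$ on $D$, so $D$ is not a test set. If $\xi_0\le0$, then $x\in D$. Otherwise, increasing any one $|\xi_i|$ by $L_i+\delta\xi_0/L_i$ produces a point of $D$. Taking the infimum over $i$, we get $d(x,D)\le2\sqrt{\delta\xi_0}\le2\sqrt{\delta\|x\|}$. Thus $D$ is $\omega$-dense. □

## 6. Convergence of resolvents for a sequence of maximal monotone operators

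Let $A_n:E\rightrightarrows E^*$ be maximal monotone and let $\lambda_n>0$. The resolvent $Q_n=(J+\lambda_nA_n)^{-1}J$ is a single-valued mapping defined on all of $E$; see [12]. Convergence of resolvents is classically described by graph convergence [2], and an equivalent condition for strong convergence is also studied in [8]. The new feature of the next theorem is that the upper-limit condition is imposed only at the points of $D$.

**Theorem 6.1.** *Let $\Delta(D)=0$ and $C_0\in\mathcal C$. Suppose that*

- (a) *for each $y\in C_0$, there are $y_n\in E$ and $y_n^*\in A_ny_n$ such that $y_n\to y$ and $\lambda_ny_n^*\to0$ strongly;*
- (b) *for each $x\in D$, all weak cluster points of $\{Q_nx\}$ belong to $C_0$.*

*Then $Q_nx\rightharpoonup\Pi_{C_0}x$ for every $x\in E$. The convergence is strong if $E$ has the Kadec-Klee property. Conversely, if the norm of $E$ is Fréchet differentiable and $Q_nx\to\Pi_{C_0}x$ strongly for every $x\in E$, then* (a) *and* (b) *hold.*

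*Proof.* Fix $x\in E$. Put $p=\Pi_{C_0}x$, $w_n=Q_nx$, and $w_n^*=Jx-Jw_n\in\lambda_nA_nw_n$. Take $y_n$ and $y_n^*$ from (a) for $y=p$. Monotonicity gives

$$\langle w_n^*,y_n-w_n\rangle\le\langle\lambda_ny_n^*,y_n-w_n\rangle.\tag{6.1}$$

Hence $\|w_n\|^2\le\|Jx-\lambda_ny_n^*\|(\|w_n\|+\|y_n\|)+\|w_n\|\|y_n\|$. So $\{Q_nx\}$ is bounded for every $x\in E$.

Let $w_{n_i}\rightharpoonup z$. By monotonicity, (4.1) holds with $z_i=w_{n_i}$, $z_i^*=w_{n_i}^*$, and $T_i=Q_{n_i}$. For a unit vector $u^*\in E^*$ and $x'\in D$, boundedness and (b) imply

$$\liminf_{i\to\infty}\langle u^*,T_ix'\rangle\le\sup_{c\in C_0}\langle u^*,c\rangle.$$

Lemma 4.1 with $\varphi=u^*$ now gives $\langle u^*,z\rangle\le\sup_{c\in C_0}\langle u^*,c\rangle$. As $u^*$ is arbitrary, $z\in C_0$. It follows from (2.2) that $\limsup_n\langle Jx-Jp,w_n-p\rangle\le0$. By (2.1) and (6.1),

$$\tfrac12V(p,w_n)\le\langle Jx-Jp,w_n-p\rangle+\langle w_n^*,p-y_n\rangle+\langle\lambda_ny_n^*,y_n-w_n\rangle.\tag{6.2}$$

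Thus $V(p,w_n)\to0$, and Lemma 2.2 applies.

For the converse, (b) is clear. Given $y\in C_0$, take $y_n=Q_ny$ and $y_n^*=(Jy-Jy_n)/\lambda_n$. Then (a) follows from the continuity of $J$. □

Theorems 5.2 and 5.3 of [7] are special cases. There, $\lambda_n\to\infty$, the sets $A_n^{-1}0$ are Mosco convergent to a nonempty set $C_0$, and $\text{w-Ls}_nA_n^{-1}v_n^*\subset C_0$ whenever $v_n^*\to0$. The convergence of the zero sets gives (a) with $y_n^*=0$. The choice $v_n^*=(Jx-JQ_nx)/\lambda_n$ then gives (b) with $D=E$.
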